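\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mA}{\mathrm{A}}
\newcommand{\hA}{\widehat{\mathrm{A}}}
\newcommand{\mB}{\mathrm{B}}
\newcommand{\mC}{\mathrm{C}}
\newcommand{\mE}{\mathrm{E}}
\newcommand{\mF}{\mathrm{F}}
\newcommand{\mG}{\mathrm{G}}
\newcommand{\mH}{\mathrm{H}}
\newcommand{\mJ}{\mathrm{J}}
\newcommand{\mL}{\mathrm{L}}
\newcommand{\mP}{\mathrm{P}}
\newcommand{\mQ}{\mathrm{Q}}
\newcommand{\mR}{\mathrm{R}}
\newcommand{\mS}{\mathrm{S}}
\newcommand{\mT}{\mathrm{T}}
\newcommand{\mW}{\mathrm{W}}
\newcommand{\mX}{\mathrm{X}}
\newcommand{\mY}{\mathrm{Y}}
\newcommand{\mZ}{\mathrm{Z}}
\newcommand{\Vh}{\mathrm{V}_{h}}
\newcommand{\mbVh}{\mathbb{V}_{h}}
\newcommand{\Ga}{\Gamma_{\mathrm{a}}}
\newcommand{\bp}{\boldsymbol{p}}
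\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bx}{\boldsymbol{x}}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}
\newenvironment{prf}{\noindent\textbf{Proof:}\par}{\hfill$\Box$\par\medskip}

\title{\textbf{Scalability of generalized optimized Schwarz methods}\\
  \textbf{with arbitrary impedance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The exchange operator of the generalized optimized Schwarz method
  couples all subdomains at each iteration, so the usual argument
  against the scalability of one-level methods does not apply. We
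  study what this coupling can achieve for the Helmholtz equation in
  dimension $d=2,3$, over all subdomain-wise hermitian positive
  definite impedances.

  Consider dilates of a homogeneous domain with absorbing boundary,
  split into $\mJ$ subdomains of fixed size in wavelengths, with a
  mesh that resolves plane waves. We prove that every impedance gives
  a skeleton inf-sup constant $O(\mJ^{-1/d})$ and requires at least of
  the order of $\mJ^{1/d}$ Richardson iterations. On finely meshed
  cubes a standard impedance attains the first bound. In a waveguide
  with $N$ layers, every impedance that is independent of the layers
  requires at least about $\sqrt{N}$ GMRes iterations for some medium.

  In contrast, away from resonances and in exact arithmetic, there
  exist impedances tuned to the medium that make GMRes scalable. They
  give a universal rate if the partition is a tree and a single
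  subdomain meets the absorbing boundary. Without absorption and on a
  fine enough mesh, they give any prescribed accuracy in 21
  iterations, for any partition. These two constructions are
  theoretical, not practical algorithms.
\end{abstract}

\section*{Introduction}

This article deals with the dependence of the generalized optimized
Schwarz method (GOSM) \cite{Cl21,CP22,Cl23} on the number $\mJ$ of
subdomains. Like the algorithm of Despr\'es \cite{De91}, GOSM
alternates wave solves in the subdomains with an exchange of Robin
traces. Its exchange operator $\Pi$ is built from an impedance
operator $\mT$, and applying it means solving a global hermitian
positive definite (HPD) system. Claeys and Delville Atchekzai
\cite{CDA25} showed that this solve can be replaced by a fixed number
of conjugate gradient steps with a recycled initial guess. Their
result concerns the cost of the global solve. We ask what can be
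gained from it: can a good choice of $\mT$ make it play the role of a
coarse problem?

With a local exchange, information crosses one interface per
iteration. Even the best transmission conditions then need $\mJ$
iterations on $\mJ$ strips \cite{NRS94}. This argument says nothing
about GOSM. A non-local $\Pi$ reaches every subdomain at once, and its
long-range part need not be small if $\mT$ is allowed to be badly
conditioned. Moreover, transmission operators that connect all
subdomains can give convergence in two iterations \cite{GK11}. On the
other hand, the experiments of \cite[\S 6.3]{CCP22} on Maxwell's
equations show iteration counts growing like $\mJ^{1/d}$ for all the
impedances that were tried, and a coarse space for GOSM has since been
proposed \cite{Cl26}. The local and non-local exchange operators are
compared in \cite{BCM25}. We know of no earlier lower bound on the
iteration count that covers all impedances.

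\quad\\
The answer turns out to depend on the outer solver and on how much
$\mT$ knows about the medium. Our first result holds for \emph{every}
subdomain-wise HPD impedance. In a homogeneous domain $\Omega$ with
absorbing boundary, with subdomains of any shape and of diameter at
most $H$, and on a mesh that resolves plane waves, the inf-sup
constant of the skeleton formulation satisfies
\[
  \gamma_h\leq 8\max(1,\kappa H)^2\,
  \frac{|\partial\Omega|}{\kappa|\Omega|}.
\]
The number of Richardson iterations is at least of the order of the
inverse of this bound (Theorem \ref{ThmBarrier}). In weak scaling,
at least of the order of $\mJ^{1-1/d}$ singular values obey the same
bound. For bounded $\kappa H$ and finely meshed cubes, the usual Schur
complement impedance is therefore optimal for $\gamma_h$ up to a
constant factor. The obstruction is conservation of energy, which
comes from the positivity of $\mT$. This is also the property that
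makes the exchange problem accessible to conjugate gradients.

The second result concerns GMRes. In a waveguide with $N$ layers, for
any impedance that does not depend on the layers, there is a medium
for which the relative error on one half of the domain is at least
$1$ at step $n$, whenever $n(n+1)\leq N$ (Theorem \ref{ThmParity}).

The third result shows that an assumption on $\mT$ is needed for
GMRes. For non-resonant wave numbers, we construct impedances that
depend on the whole medium and for which GMRes converges independently
of $\mJ$, $\kappa$ and $h$ (Theorem \ref{ThmTuned}). One construction
applies to tree-like partitions in which a single subdomain meets the
absorbing boundary. The other allows cross-points, but requires a
lossless problem and a fine enough mesh. Both need a global
factorization and rely on extreme scalings, so we do not propose them
as algorithms. We do not know whether $\sqrt N$ is sharp, nor whether
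a tuned impedance can make GMRes scalable when cross-points and
absorption are both present.

\quad\\
Several ingredients are classical. The energy identity goes back to
\cite{De91,CGJ00}, and our use of it is inspired by the lifetime
matrix of scattering theory \cite{Sm60}. Our count of singular values
has the same order as the separability bounds of \cite{EZ18}. The
lower bound for GMRes adapts the parity argument of the polynomial
method in complexity theory \cite{MP69,BBCMW01}. The construction for
trees builds on the definite preconditioner of \cite{GMPS92}.

\section{Wave problem under study}

Let $\Omega\subset\RR^d$, $d=2,3$, be a bounded connected Lipschitz
polyhedron and let $\kappa>0$. The coefficients $\mu,\nu$ are real
functions that lie between two positive constants. The absorbing
boundary $\Ga\subset\partial\Omega$ is a closed, possibly empty, union
of mesh faces. Given $f\in\mL^2(\partial\Omega)$, we consider
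\begin{equation}\label{BVP}
  \begin{aligned}
    &\mathrm{div}(\mu\nabla u)+\kappa^2\nu u=0 &&\text{in }\Omega,\\
    &\mu\partial_{\bn}u-i\kappa 1_{\Ga}u=f &&\text{on }\partial\Omega.
  \end{aligned}
\end{equation}
Let $\Vh(\Omega)$ be a space of Lagrange finite elements. The discrete
solution $u_h\in\Vh(\Omega)$ satisfies
\begin{equation}\label{FEM}
  \int_\Omega\mu\nabla u_h\cdot\nabla\overline w
  -\kappa^2\nu u_h\overline w\,d\bx
  -i\kappa\int_{\Ga}u_h\overline w\,d\sigma
  =\int_{\partial\Omega}f\overline w\,d\sigma
  \qquad\forall w\in\Vh(\Omega).
\end{equation}
We always assume that \eqref{FEM} is uniquely solvable. We write
$\|w\|_{\mH^1}^2:=\|\nabla w\|^2_{\mL^2}+\kappa^2\|w\|^2_{\mL^2}$,
where the gradient is taken subdomain by subdomain if $w$ has jumps.
Operators are identified with their matrices in nodal bases. A star
denotes the conjugate transpose, and $|\cdot|$ the euclidean norm of a
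vector or matrix, or the measure of a set. For an HPD matrix $\mX$ we
set $\|x\|_{\mX}^2:=x^*\mX x$, and we use the same symbol for the
induced operator norm.

\section{Skeleton formulation}

We follow the notation of \cite{CDA25}. The domain is split into
non-overlapping subdomains $\Omega_1,\dots,\Omega_\mJ$ resolved by the
mesh. Set $\Gamma_j:=\partial\Omega_j$, $\Sigma:=\cup_j\Gamma_j$ and
\begin{equation}\label{Defb}
  b_j(u,w):=\int_{\Omega_j}\mu\nabla u\cdot\nabla\overline w
  -\kappa^2\nu u\overline w\,d\bx .
\end{equation}
These forms are hermitian. The spaces $\Vh(\Omega_j)$,
$\Vh(\Gamma_j)$ and $\Vh(\Sigma)$ are obtained from $\Vh(\Omega)$ by
restriction, and $\mbVh(\Omega):=\prod_j\Vh(\Omega_j)$,
$\mbVh(\Sigma):=\prod_j\Vh(\Gamma_j)$. We denote by
$\mB:\mbVh(\Omega)\to\mbVh(\Sigma)$ the subdomain-wise trace and by
$\mR:\Vh(\Sigma)\to\mbVh(\Sigma)$ the restriction to the local
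boundaries. Assembling the two sides of \eqref{FEM} separately in each
subdomain gives a block-diagonal matrix $\mA$ and a vector $\bl_f$.

\begin{defn}\quad\\
  An impedance is a block-diagonal operator
  $\mT=\mathrm{diag}(\mT_1,\dots,\mT_\mJ)$ with HPD blocks
  $\mT_j:\Vh(\Gamma_j)\to\Vh(\Gamma_j)^*$.
\end{defn}
\noindent
The blocks may be dense and complex. They may depend in any way on the
mesh, the partition, the wave number and the coefficients. An
impedance defines two $\mT^{-1}$-orthogonal projectors and a
$\mT^{-1}$-unitary exchange operator,
\[
  \mP:=\mT\mR(\mR^*\mT\mR)^{-1}\mR^*,\qquad
  \mQ:=\Id-\mP,\qquad \Pi:=\mP-\mQ .
\]
Given $\bq\in\mbVh(\Sigma)^*$ and $f$, the local solution and its
Dirichlet and Neumann traces are
\begin{equation}\label{Local}
  \bu(\bq,f):=(\mA-i\mB^*\mT\mB)^{-1}(\mB^*\bq+\bl_f),\qquad
  \bv:=\mB\bu(\bq,f),\qquad \bp:=\bq+i\mT\bv .
\end{equation}
With $\mS:=\Id+2i\mT\mB(\mA-i\mB^*\mT\mB)^{-1}\mB^*$ and
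$\bg:=-2i\Pi\mT\mB(\mA-i\mB^*\mT\mB)^{-1}\bl_f$, we have
\begin{equation}\label{Residual}
  \Pi\mS\bq-\bg=\Pi(\bp+i\mT\bv),\qquad
  (\Id+\Pi\mS)\bq-\bg=2\mP\bp-2i\mQ\mT\bv .
\end{equation}
The operators $\mA-i\mB^*\mT\mB$ and $\Id+\Pi\mS$ are invertible, and
the solution of
\begin{equation}\label{Skeleton}
  (\Id+\Pi\mS)\bq=\bg
\end{equation}
satisfies $\bu(\bq,f)=u_h$, see \cite{CP22,Cl23}. We denote by
$\sigma_1\leq\sigma_2\leq\dots$ the singular values of $\Id+\Pi\mS$ in
the scalar product of $\mT^{-1}$. The convergence estimates of
\cite{CP22,Cl23,CDA25} are all expressed in terms of the inf-sup
constant $\gamma_h:=\sigma_1$.

We consider two solvers for \eqref{Skeleton}, both started from
$\bq^{(0)}=0$ and run in exact arithmetic. The first is Richardson's
iteration
\begin{equation}\label{Richardson}
  \bq^{(n+1)}=(1-\alpha_n)\bq^{(n)}-\alpha_n(\Pi\mS\bq^{(n)}-\bg),
  \qquad \alpha_n\in[0,1].
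\end{equation}
The second is GMRes in the scalar product of $\mT^{-1}$. In both cases
we set $\bu^{(n)}:=\bu(\bq^{(n)},f)$.

\section{Energy stored in the subdomains}

In this section the data $f$ belong to $\mL^2(\Ga)$, are extended by
zero, and have norm $\|f\|$. We define the energy
\[
  \mathcal E(\bq,f):=\|\bq\|^2_{\mT^{-1}}+\kappa^{-1}\|f\|^2 .
\]
An impedance can give a small weight to a Dirichlet trace only by
giving a large weight to the dual Neumann trace. This yields a lower
bound for $\mathcal E$ in which $\mT$ does not appear.

\begin{lem}\label{LemEnergy}\quad\\
  For every impedance and all $\bu=\bu(\bq,f)$, $\bu'=\bu(\bq',f')$
  with $f,f'\in\mL^2(\Ga)$,
  \begin{align}
    \|\Pi\mS\bq-\bg\|^2_{\mT^{-1}}&\leq\mathcal E(\bq,f),\label{Passive}\\
    2\sum_{j=1}^{\mJ}|b_j(\bu,\bu')|
    &\leq\mathcal E(\bq,f)^{1/2}\mathcal E(\bq',f')^{1/2}.\label{Stored}
  \end{align}
\end{lem}
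\begin{prf}
Set $\rho_j:=f+i\kappa u_j$ on $\Ga\cap\Gamma_j$, and let
$\|\cdot\|_j$ be the $\mL^2$ norm on this set. Equation \eqref{Local}
means that
\begin{equation}\label{Green}
  b_j(\bu,w)=(w|_{\Gamma_j})^*p_j
  +\int_{\Ga\cap\Gamma_j}\rho_j\overline w\,d\sigma
  \qquad\forall w\in\Vh(\Omega_j).
\end{equation}
Define $\mathsf d_j^2:=\|v_j\|^2_{\mT_j}+\kappa\|u_j\|_j^2$ and
$\mathsf n_j^2:=\|p_j\|^2_{\mT_j^{-1}}+\kappa^{-1}\|\rho_j\|_j^2$.
Expanding the squares and taking $w=u_j$ in \eqref{Green} gives
\[
  \|p_j\pm i\mT_jv_j\|^2_{\mT_j^{-1}}
  +\kappa^{-1}\|\rho_j\pm i\kappa u_j\|_j^2
  =\mathsf n_j^2+\mathsf d_j^2\pm2\Im m\{b_j(\bu,\bu)\}
  =\mathsf n_j^2+\mathsf d_j^2 .
\]
The minus sign shows that
$\mathcal E(\bq,f)=\sum_j(\mathsf n_j^2+\mathsf d_j^2)$. The plus sign
and \eqref{Residual} then give \eqref{Passive}.

By \eqref{Green} we have $|b_j(\bu,\bu')|\leq\mathsf n_j\mathsf d_j'$.
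Since $b_j$ is hermitian, we also have
$|b_j(\bu,\bu')|\leq\mathsf d_j\mathsf n_j'$. Adding these bounds,
summing over $j$ and using the Cauchy-Schwarz inequality proves
\eqref{Stored}.
\end{prf}

\noindent
According to \eqref{Passive}, one iteration brings in at most the
energy of the data, however far the exchange operator moves this
energy. The next result draws two consequences.

\begin{thm}\label{ThmEnergy}\quad\\
  The following holds for every impedance. Primes refer to the data $f'$.
  \begin{itemize}
  \item[i)] For all $f,f'\in\mL^2(\Ga)$, the iterates of
    \eqref{Richardson} satisfy
    \[
      2\kappa\sum_{j=1}^{\mJ}|b_j(\bu^{(n)},\bu'^{(n)})|
      \leq(n+1)\|f\|\,\|f'\| .
    \]
  \item[ii)] For each $0\leq r<\dim\mbVh(\Sigma)$ there is a subspace
    $\mathcal F_r\subset\mL^2(\Ga)$ of codimension at most $r$ such that
    \[
      \sigma_{r+1}\,\kappa\sum_{j=1}^{\mJ}|b_j(u_h,u_h')|
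      \leq\|f\|\,\|f'\|\qquad\forall f,f'\in\mathcal F_r .
    \]
  \end{itemize}
\end{thm}
\begin{prf}
Convexity of the squared norm and \eqref{Passive} give
$\|\bq^{(n+1)}\|^2_{\mT^{-1}}\leq\|\bq^{(n)}\|^2_{\mT^{-1}}
+\alpha_n\|f\|^2/\kappa$. Hence
$\mathcal E(\bq^{(n)},f)\leq(n+1)\|f\|^2/\kappa$, and i) follows from
\eqref{Stored}.

To prove ii), equip $\mL^2(\Ga)$ with the norm $\kappa^{-1/2}\|f\|$
and $\mbVh(\Sigma)^*$ with $\|\cdot\|_{\mT^{-1}}$, and denote the
corresponding adjoints by $\dagger$. Let $\mE$ be the map
$f\mapsto\bg$. Inequality \eqref{Passive} says that
$(\bq,f)\mapsto\Pi\mS\bq-\mE f$ is a contraction. So is its adjoint,
which means that $\mE\mE^\dagger\leq\Id-\Pi\mS(\Pi\mS)^\dagger$. Set
$\mG:=(\Id+\Pi\mS)^{-1}$. Since $\mG\Pi\mS=\Id-\mG$, we obtain
\[
  \mG\mE(\mG\mE)^\dagger
  \leq\mG\mG^\dagger-(\Id-\mG)(\Id-\mG)^\dagger
  =\mG+\mG^\dagger-\Id .
\]
On a subspace of codimension $r$ we have
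$\|\mG\bq\|_{\mT^{-1}}\leq\|\bq\|_{\mT^{-1}}/\sigma_{r+1}$. By the
min-max principle, the $(r+1)$-th largest singular value of $\mG\mE$
is thus at most $(2/\sigma_{r+1}-1)^{1/2}$. Consequently, for $f$ in a
subspace $\mathcal F_r$ of codimension at most $r$, the solution
$\bq=\mG\mE f$ of \eqref{Skeleton} satisfies
$\mathcal E(\bq,f)\leq2\|f\|^2/(\kappa\sigma_{r+1})$. We conclude with
\eqref{Stored}.
\end{prf}

\noindent
Part i) only uses the fact that the exchange does not increase the
norm. It therefore remains true if each exchange system is solved by a
Galerkin projection onto an arbitrary subspace. This covers truncated
conjugate gradients started from zero, and projections onto recycled
spaces.

\section{Bounds valid for every impedance}

The finite element solutions in Theorem \ref{ThmEnergy} do not depend
on $\mT$, so it remains to choose data for which the sum of the
$|b_j|$ is large. We begin with an example where everything is
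explicit.

\begin{prop}\label{PropGuide}\quad\\
  Let $\mu=\nu=1$, $\Omega=(0,D)\times\mathcal O$ and
  $\Ga=\{D\}\times\overline{\mathcal O}$, where
  $D=(2\mJ-1)\pi/(4\kappa)$. Cut $\Omega$ into $\mJ$ strips at
  $x_1=(2j-1)\pi/(4\kappa)$, $1\leq j<\mJ$, and take the data $f$ of
  the solution $u=\cos(\kappa x_1)$. For every mesh and every
  impedance, if an iterate of \eqref{Richardson} satisfies
  $\|\bu^{(n)}-u\|_{\mH^1}\leq\eta\|u\|_{\mH^1}$, then
  \[
    n+1\geq(1-5\eta)(2\mJ-1).
  \]
\end{prop}
\begin{prf}
We may assume $\eta\leq1$. We have $\|f\|^2=\kappa^2|\mathcal O|$ and
$\|u\|^2_{\mH^1}=\kappa|\mathcal O|(2\mJ-1)\pi/4$. The number
$b_j(u,u)$ is the increment of
$-\frac12\kappa|\mathcal O|\sin(2\kappa x_1)$ across $\Omega_j$, so
$\sum_j|b_j(u,u)|=\kappa|\mathcal O|(2\mJ-1)/2$. When $\mu=\nu=1$,
\begin{equation}\label{Continuity}
  \sum_j|b_j(w,w')|\leq\|w\|_{\mH^1}\|w'\|_{\mH^1}.
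\end{equation}
Replacing $u$ by $\bu^{(n)}$ thus changes the sum by at most
$3\eta\|u\|^2_{\mH^1}$. Theorem \ref{ThmEnergy} i) now gives
$n+1\geq(1-3\pi\eta/2)(2\mJ-1)$.
\end{prf}

\noindent
With a local exchange, $2\mJ-1$ rounds of local solves are what a wave
needs to reach the closed end and come back. In this example, no
non-local exchange saves even one of them when $\eta$ is small.

\quad\\
We turn to general partitions and to the problem of \cite{CDA25},
that is $\mu=\nu=1$ and $\Ga=\partial\Omega$. For a unit vector
$\omega$, the plane wave $e_\omega(\bx):=\exp(i\kappa\,\omega\cdot\bx)$
solves \eqref{BVP} with
$f_\omega=i\kappa(\omega\cdot\bn-1)e_\omega$. Since
$\int_{\partial\Omega}\bn\,d\sigma=0$, we have
\begin{equation}\label{PlaneNorms}
  \|f_\omega\|^2\leq2\kappa^2|\partial\Omega|,\qquad
  \|e_\omega\|^2_{\mH^1}=2\kappa^2|\Omega|=:\mathcal N^2 .
\end{equation}
Let $u_{h,\omega}$ be the corresponding solution of \eqref{FEM}. We
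measure the accuracy of the mesh by
$\eta_h:=\sup_\omega\|u_{h,\omega}-e_\omega\|_{\mH^1}/\mathcal N$. This
number depends neither on the partition nor on $\mT$, and it tends to
$0$ under regular mesh refinement.

\begin{thm}\label{ThmBarrier}\quad\\
  Let $\mu=\nu=1$, $\Ga=\partial\Omega$, $D:=\mathrm{diam}\,\Omega$,
  $H:=\max_j\mathrm{diam}\,\Omega_j$ and $K:=\max(1,\kappa H)^2$.
  Assume that $\eta_h\leq1/(40K)$, and set
  \[
    n_\star:=\frac{\kappa|\Omega|}{4K|\partial\Omega|},\qquad
    r_\star:=\frac{|\Omega|}{(40K)^2D^d}
    \Big(\frac{\kappa D}{4\pi}\Big)^{d-1}.
  \]
  Then the following holds for every impedance.
  \begin{itemize}
  \item[i)] If $n+1<n_\star$, there is a direction $\omega$ such that
    the iterate of \eqref{Richardson} with data $f_\omega$ satisfies
    $\|\bu^{(n)}-u_{h,\omega}\|_{\mH^1}>\|e_\omega\|_{\mH^1}/(40K)$.
  \item[ii)] Every singular value $\sigma_{r+1}$ with
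    $0\leq r\leq r_\star$ is at most $2/n_\star$. In particular
    $\gamma_h\leq2/n_\star$.
  \end{itemize}
  If instead each subdomain is a cylinder $\mathcal O_j\times I_j$,
  where $I_j$ is an interval of length $H$ on the $x_d$ axis, then i)
  and the bound on $\gamma_h$ hold with $K:=\max(1,\kappa H)$.
\end{thm}
\begin{prf}
We first construct two families of plane waves. Let
$\omega_1,\dots,\omega_M$ be the unit vectors with positive last
component for which the first $d-1$ components of $\kappa\omega_m$
belong to $(2\pi/D)\mathbb Z\cap[-\kappa/2,\kappa/2]$. We have
$M\geq(\kappa D/4\pi)^{d-1}$, and the last component of each
$\omega_m$ is at least $1/\sqrt2$. Let $\omega_m'$ be the image of
$\omega_m$ under the rotation of angle $2\arcsin(K^{-1/2})$ in the
$(x_1,x_d)$ plane. We write $e_m,f_m,u_m$ and $e_m',f_m',u_m'$ for the
associated plane waves, data and discrete solutions.

The functions $e_m$ are $\mH^1$-orthogonal on a cube of side $D$ that
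contains $\Omega$, and the $e_m'$ are orthogonal on a rotated cube of
side $D$ that contains $\Omega$. Hence both families satisfy
\begin{equation}\label{Bessel}
  \Big\|\sum_m c_me_m\Big\|_{\mH^1}^2\leq2\kappa^2D^d|c|^2
  \qquad\forall c\in\CC^M .
\end{equation}
With $\xi_m:=\kappa(\omega_m-\omega_m')$, Definition \eqref{Defb} gives
\begin{equation}\label{Fourier}
  b_j(e_m,e_m')=-\frac{|\xi_m|^2}{2}
  \int_{\Omega_j}\exp(i\xi_m\cdot\bx)\,d\bx .
\end{equation}
By construction $2\kappa^2/K\leq|\xi_m|^2\leq4\kappa^2/K$, so
$|\xi_m|H\leq2$. On $\Omega_j$ the phase stays in an interval of length
$2$, and the integral has modulus at least
$\cos(1)|\Omega_j|\geq|\Omega_j|/2$. Therefore
\begin{equation}\label{Reflect}
  \sum_j|b_j(e_m,e_m')|\geq\mathcal N^2/(4K).
\end{equation}
Now suppose that some functions $w_m,w_m'$ satisfy
\begin{equation}\label{Close}
  \sum_m\|w_m-e_m\|^2_{\mH^1}\leq\frac{M\mathcal N^2}{(20K)^2},\qquad
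  \sum_m\|w_m'-e_m'\|^2_{\mH^1}\leq\frac{M\mathcal N^2}{(20K)^2}.
\end{equation}
Then \eqref{Continuity}, \eqref{Reflect} and the Cauchy-Schwarz
inequality yield
\begin{equation}\label{Lower}
  \sum_{m,j}|b_j(w_m,w_m')|
  \geq M\mathcal N^2\Big(\frac1{4K}-\frac2{20K}-\frac1{(20K)^2}\Big)
  \geq\frac{M\mathcal N^2}{8K}=M\kappa|\partial\Omega|\,n_\star .
\end{equation}

If no direction has the property stated in i), the $n$-th iterates for
the data $f_m,f_m'$ satisfy \eqref{Close}. Theorem \ref{ThmEnergy} i)
and \eqref{PlaneNorms} bound the left-hand side of \eqref{Lower} by
$M\kappa|\partial\Omega|(n+1)$. Hence $n+1\geq n_\star$, which proves i).

For ii), let $(\pi_{lm})$ be the orthogonal projector of $\CC^M$ onto
$\{c:\sum_lc_lf_l\in\mathcal F_r\}$. Its kernel has dimension at most
$r$. The data $\tilde f_m:=\sum_l\pi_{lm}f_l$ belong to $\mathcal F_r$,
and their discrete solutions $w_m$ satisfy
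\[
  w_m-e_m=\sum_l\pi_{lm}(u_l-e_l)-\sum_l(\delta_{lm}-\pi_{lm})e_l .
\]
A projector does not increase Hilbert-Schmidt norms. This gives
$\sum_m\|\tilde f_m\|^2\leq2M\kappa^2|\partial\Omega|$ and, together
with \eqref{Bessel} and $r\leq r_\star$,
\[
  \Big(\sum_m\|w_m-e_m\|^2_{\mH^1}\Big)^{1/2}
  \leq\sqrt M\,\mathcal N\Big(\eta_h+\sqrt{\frac{rD^d}{M|\Omega|}}\Big)
  \leq\frac{\sqrt M\,\mathcal N}{20K}.
\]
We treat the primed family in the same way, with its own projector, so
that \eqref{Close} holds. Theorem \ref{ThmEnergy} ii) bounds the
left-hand side of \eqref{Lower} by
$2M\kappa|\partial\Omega|/\sigma_{r+1}$, which proves ii).

In the case of cylinders, there is $t\in(0,1]$ such that
$t|\sin(\kappa Ht)|\geq\min(1,\kappa H)/3$. Indeed, if
$\kappa H\leq\pi/2$ we take $t=1$. Otherwise we take for $\kappa Ht$
the largest odd multiple of $\pi/2$ not exceeding $\kappa H$. We use a
single pair of directions ($M=1$), with last components $\pm t$ and
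equal other components. Formula \eqref{Fourier} gives
$|b_j(e_1,e_1')|=2\kappa t|\sin(\kappa Ht)|\,|\Omega_j|/H$, so
\eqref{Reflect} holds with $K=\max(1,\kappa H)$. The rest of the proof
applies with $r=0$.
\end{prf}

\noindent
Consider weak scaling: $\kappa H$ is fixed, the subdomains have volume
comparable to $H^d$, and $\Omega$ is a dilate of a fixed domain. Then
$n_\star$ is of order $\mJ^{1/d}$ and $r_\star$ is of order
$\mJ^{1-1/d}$. Part ii) also constrains coarse corrections. An operator
that differs from $\Id+\Pi\mS$ by a term of rank $r\leq r_\star$ has
inf-sup constant at most $\sigma_{r+1}\leq2/n_\star$.

\quad\\
To see that the bound on $\gamma_h$ has the right order, we use a
variant of the estimate of \cite{CP22}, whose short proof we include.
Equip $\Vh(\Omega_j)$ with the norm
$\|w\|_+^2:=\|w\|^2_{\mH^1}+\kappa\|w\|^2_{\mL^2(\Ga\cap\Gamma_j)}$,
and $\mbVh(\Omega)$ with the product norm. Let $\beta_h\leq1$ be the
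inf-sup constant of \eqref{FEM} in this norm, for $\mu=\nu=1$.

\begin{prop}\label{PropSharp}\quad\\
  Let $\mu=\nu=1$. For every partition, the Schur complement impedance
  defined by $\|\bv\|_{\mT}:=\min\{\|\bw\|_+:\mB\bw=\bv\}$ satisfies
  $\gamma_h\geq\beta_h/\sqrt5$.
\end{prop}
\begin{prf}
We have $|\bw^*\mA\bu|\leq\|\bu\|_+\|\bw\|_+$. Let $\bu=\bu(\bq,0)$, so
that $\mA\bu=\mB^*\bp$. Testing with minimal liftings gives
$\|\bp\|_{\mT^{-1}}\leq\|\bu\|_+$, hence
$\|\bq\|_{\mT^{-1}}\leq2\|\bu\|_+$. Let $\be$ be the minimal lifting of
$\mT^{-1}\mQ\mT\bv$. The trace of $\bu-\be$ lies in the range of $\mR$,
so $\bu-\be$ is continuous. For every continuous $\bw$ we have
$\bw^*\mA(\bu-\be)=(\mB\bw)^*\mP\bp-\bw^*\mA\be$. It follows that
$\beta_h\|\bu\|_+\leq\|\mP\bp\|_{\mT^{-1}}+2\|\be\|_+$. Finally
\eqref{Residual} gives $\|(\Id+\Pi\mS)\bq\|^2_{\mT^{-1}}
=4\|\mP\bp\|^2_{\mT^{-1}}+4\|\be\|_+^2$, and the Cauchy-Schwarz
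inequality ends the proof.
\end{prf}

\noindent
If $\Omega$ is a cube, $\Ga=\partial\Omega$, $\kappa D\geq1$ and the
mesh is fine enough, it is known that $\beta_h\geq c/(\kappa D)$, see
\cite{EM12}. In this situation we obtain
\[
  \frac{c}{\kappa D}\leq\sup_{\mT}\gamma_h
  \leq\frac{C\max(1,\kappa H)^2}{\kappa D},
\]
with constants that depend only on $d$. For bounded $\kappa H$, no
impedance improves the inf-sup constant of the Schur complement
impedance by more than a constant factor.

\section{Lower bound for GMRes}

Small singular values do not by themselves slow down GMRes, so another
argument is needed. Consider the waveguide
$\Omega=(0,D)\times\mathcal O$, with either
$\Ga=\{D\}\times\overline{\mathcal O}$ or $\Ga=\emptyset$. Fix points
$D/2=a_0<a_1<\dots<a_N<D$, which divide $\Omega$ into $N+2$ slabs. We
assume that each subdomain lies in a single slab. The partition is
otherwise arbitrary and may have cross-points.

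For $\theta\in\{0,1\}^N$, define a layered medium by
\begin{equation}\label{Media}
  \nu=\frac1\mu=1+\frac{\pi\theta_l}{\kappa(a_l-a_{l-1})}
  \quad\text{if }a_{l-1}<x_1<a_l,\qquad
  \nu=\mu=1\quad\text{elsewhere}.
\end{equation}
These media are close to homogeneous when the slabs are many
wavelengths thick. Set $\chi(\theta):=(-1)^{\theta_1+\dots+\theta_N}$ and
\[
  u_\theta(\bx):=\chi(\theta)\cos\Big(\kappa\int_0^{x_1}\nu(s)\,ds\Big).
\]
This function equals $\cos(\kappa x_1)$ for $x_1>a_N$. It therefore
solves \eqref{BVP} with data $f$ that are supported in $\{x_1=D\}$ and
do not depend on $\theta$. On the half
$\Omega_-:=\Omega\cap\{x_1<D/2\}$, it equals
$\chi(\theta)\cos(\kappa x_1)$.

\begin{thm}\label{ThmParity}\quad\\
  Fix a mesh for which \eqref{FEM} is uniquely solvable for all the
  media \eqref{Media}, and an impedance that does not depend on
  $\theta$. For every $n\geq1$ with $n(n+1)\leq N$, there is
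  $\theta\in\{0,1\}^N$ such that the $n$-th GMRes iterate satisfies
  \[
    \|\bu^{(n)}-u_\theta\|_{\mL^2(\Omega_-)}
    \geq\|u_\theta\|_{\mL^2(\Omega_-)} .
  \]
\end{thm}
\begin{prf}
We regard functions on $\{0,1\}^N$ as polynomials in $\theta$. Each
block of $\mS$ depends on at most one $\theta_l$, so $\mS$ has degree
at most $1$. The operator $\Pi$ does not depend on $\theta$. Neither
does $\bg$, because $\bl_f$ only involves subdomains of the last slab.
Hence $\br_k:=(\Id+\Pi\mS)^k\bg$ has degree at most $k$.

The GMRes iterate is $\sum_{k=1}^nc_k\br_{k-1}$, where $c$ is any
minimizer of $\|\br_0-\sum_kc_k\br_k\|^2_{\mT^{-1}}$. We add
$\tau|c|^2$ to this functional, with $\tau>0$, and call $\bq_\tau$ the
resulting vector. It tends to the GMRes iterate as $\tau\to0$. Its
coefficients solve
\[
  \sum_{k=1}^n(\br_m^*\mT^{-1}\br_k+\tau\delta_{mk})\,c_k
  =\br_m^*\mT^{-1}\br_0,\qquad m=1,\dots,n .
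\]
Let $\Delta(\theta)>0$ be the determinant of this system. The entry
$(m,k)$ has degree at most $m+k$, and the $m$-th right-hand side has
degree at most $m$. By Cramer's rule, $\Delta c_k$ has degree at most
$n(n+1)-k$. Thus $\Delta\bq_\tau$ has degree at most $n(n+1)-1<N$.

The subdomains contained in $\Omega_-$ carry no source, and their
coefficients do not depend on $\theta$. So
$\psi(\bq):=\Re e\int_{\Omega_-}\bu(\bq,f)\cos(\kappa x_1)\,d\bx$ is a
real-linear functional that does not depend on $\theta$. A monomial of
degree less than $N$ omits one of the variables, so it is orthogonal
to $\chi$. Consequently
\[
  \sum_{\theta\in\{0,1\}^N}\chi(\theta)\,\Delta(\theta)\,
  \psi(\bq_\tau(\theta))=0 ,
\]
and $\chi(\theta)\psi(\bq_\tau(\theta))\leq0$ for some $\theta$. The
same $\theta$ occurs along a sequence $\tau\to0$. In the limit we get
$\Re e\int_{\Omega_-}\bu^{(n)}u_\theta\,d\bx\leq0$, which implies the
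result.
\end{prf}

\noindent
The only properties of $\Pi$ used in the degree count are linearity and
independence of $\theta$. The conclusion thus persists under any
invertible left or right preconditioner that is independent of $\theta$.

\section{Impedances tuned to the medium}

We now let $\mT$ depend on the whole medium. We call $\kappa$
non-resonant if all principal submatrices of the matrix of $\sum_jb_j$
on $\Vh(\Omega)$ are invertible. For a given mesh and given
coefficients, this excludes finitely many wave numbers.

For such $\kappa$ we can eliminate the unknowns interior to the
subdomains. This turns $\mA$ into
$\Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_\mJ)$ and $\bl_f$ into a
vector $\tilde\bl$. Equation \eqref{Local} becomes
$(\Lambda-i\mT)\bv=\bq+\tilde\bl$, and $x_h:=u_h|_\Sigma$ solves
\[
  \hA x_h=\mR^*\tilde\bl,\qquad \hA:=\mR^*\Lambda\mR .
\]
If $\Ga=\emptyset$, then $\Lambda$ is hermitian, and we denote by $m$
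the number of its non-positive eigenvalues. By the min-max principle,
$m$ is at most the total number of Neumann eigenvalues of the
subdomains that do not exceed $\kappa^2$. This bound does not depend on
the mesh, so the condition on shared nodes below holds for any given
partition once the mesh is fine enough.

\begin{thm}\label{ThmTuned}\quad\\
  Assume that $\kappa$ is non-resonant.
  \begin{itemize}
  \item[i)] Suppose that the graph joining $j\neq k$ when
    $\Gamma_j\cap\Gamma_k\neq\emptyset$ is a tree, and that $\Ga$ meets
    no $\Gamma_j$ other than $\Gamma_1$. Then there is an impedance for
    which, for every right-hand side, $5k$ iterations of GMRes
    multiply the residual norm by at most $(6/7)^k$.
  \item[ii)] Suppose that $\Ga=\emptyset$, and that the graph joining
    two subdomains when they share at least $\mJ m$ nodes is connected.
    Then for every $\delta>0$ there is an impedance for which, for all
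    $f$, the relative residual after $21$ iterations of GMRes is at
    most $\delta$ and
    \[
      \|\bu^{(21)}-u_h\|_{\mH^1}\leq\delta\,\|f\|_{\mL^2(\partial\Omega)} .
    \]
  \end{itemize}
\end{thm}

\noindent
For non-resonant $\kappa$, part i) applies to the waveguide of
Proposition \ref{PropGuide}, so it separates GMRes from Richardson's
iteration. Under its assumptions, part ii) applies to each lossless
medium of Theorem \ref{ThmParity} taken individually.

The first step is to observe that, for a large impedance, the exchange
system acts as a preconditioner for $\hA$.

\begin{lem}\label{LemLarge}\quad\\
  Let $\kappa$ be non-resonant, let $\mT^0$ be an impedance and set
  $\mL:=\mR^*\mT^0\mR$. Let $\varphi$ be a polynomial of degree $k$
  with $\varphi(0)=1$. For $\mT=\mT^0/\epsilon$ there is a polynomial
  $\varphi_\epsilon$ of degree $2k+1$ with $\varphi_\epsilon(0)=1$ such
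  that
  \begin{equation}\label{LimitRes}
    \lim_{\epsilon\to0}\|\varphi_\epsilon(\Id+\Pi\mS)\|_{\mT^{-1}}
    =\|\varphi(\mL^{-1}\hA)\|_{\mL} .
  \end{equation}
  Moreover, with a constant $C$ independent of $\mT^0$ and $\varphi$,
  the GMRes iterates satisfy
  \begin{equation}\label{LimitErr}
    \limsup_{\epsilon\to0}\;\sup_{\|f\|_{\mL^2(\partial\Omega)}=1}
    \|\bu^{(2k+1)}-u_h\|_{\mH^1}
    \leq C\,|\mL|\;\|\mL^{-1}\hA\,\varphi(\mL^{-1}\hA)\|_{\mL} .
  \end{equation}
\end{lem}
\begin{prf}
The operators $\mP,\mQ,\Pi$ do not depend on $\epsilon$. The norm of
$\mT^{-1}$ is a multiple of the norm of $(\mT^0)^{-1}$, which we denote
by $\|\cdot\|_0$. With $\mZ:=\Lambda(\mT^0)^{-1}$ we have
$\mS=\Id-2(\Id+i\epsilon\mZ)^{-1}$. Hence $\mX:=(\Id+\Pi\mS)/2$
satisfies
\[
  \mX=\mQ+i\epsilon\Pi\mZ+O(\epsilon^2),\qquad
  \mX(\Id-\mX)=i\epsilon(\mP\mZ\mP+\mQ\mZ\mQ)+O(\epsilon^2).
\]
We define
$\varphi_\epsilon(\Id+\Pi\mS):=(\Id-\mX)\,\varphi(\mX(\Id-\mX)/(i\epsilon))$.
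Since $\mP\mZ\mT^0\mR=\mT^0\mR\,\mL^{-1}\hA$, this operator converges to
\begin{equation}\label{LimitOp}
  \varphi(\mP\mZ\mP)\mP=\mT^0\mR\,\varphi(\mL^{-1}\hA)\,\mL^{-1}\mR^* .
\end{equation}
The map $\mT^0\mR$ is an isometry from $(\Vh(\Sigma),\|\cdot\|_{\mL})$
onto the range of $\mP$ equipped with $\|\cdot\|_0$. This proves
\eqref{LimitRes}.

All the limits below are uniform for $\|f\|_{\mL^2(\partial\Omega)}=1$.
We have $\bg=2\Pi(\Id+i\epsilon\mZ)^{-1}\tilde\bl\to2\Pi\tilde\bl$ and
$\mR^*\Pi\tilde\bl=\hA x_h$. By \eqref{LimitOp} and minimality, the
GMRes residual $\br$ at step $2k+1$ satisfies
\[
  \|\br\|_0\leq2\,\|\mL^{-1}\hA\,\varphi(\mL^{-1}\hA)\|_{\mL}\,
  |\mL|^{1/2}|x_h|+o(1).
\]
The error $u_h-\bu^{(2k+1)}$ is a local solution without source. Its
norm is bounded by that of its trace $\bv$, with a constant independent
of $\mT$. By \eqref{Residual} we have
$\br=2\mP\Lambda\bv-2i\mQ\mT^0\bv/\epsilon$. Since $\br$ is bounded,
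$\mQ\mT^0\bv\to0$, so $\bv=\mR x+o(1)$ for some $x\in\Vh(\Sigma)$.
Applying $\mR^*$ gives $2\hA x=\mR^*\br+o(1)$. As
$|\mR^*\br|\leq|\mL|^{1/2}\|\br\|_0$, we obtain \eqref{LimitErr}.
\end{prf}

\noindent
It remains to find good preconditioners $\mL$ that are sums of positive
forms, each involving the nodes of a single $\Gamma_j$. On a tree,
Gaussian elimination provides one.

\quad\\
\textbf{Proof of Theorem \ref{ThmTuned} i):}

Take $\Omega_1$ as the root. For $j\neq1$, let $Y_j$ be the set of
nodes of $\Gamma_j$ that are not shared with its parent. Let $Y_0$ be
the set of nodes of $\Ga$, and $Y_1$ the set of the other nodes of
$\Gamma_1$. No node belongs to three subdomains, so these sets
partition the nodes of $\Sigma$. We perform block elimination on
$\hA$, treating children before their parent and $Y_0$ last. By
induction, when $Y_j$ is eliminated ($j\geq1$) it is coupled only to
nodes of $\Gamma_j$. Its pivot is invertible because $\kappa$ is
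non-resonant.

The non-hermitian part of $\hA$ lies in the diagonal block of $Y_0$. We
thus obtain $\hA=\mF^*\Theta\mF$, where $\mF$ is invertible, each block
row of $\mF$ is supported in a single $\Gamma_j$, and $\Theta$ is
block-diagonal. All blocks of $\Theta$ are hermitian, except that of
$Y_0$, whose imaginary part is negative definite. Each block is
therefore congruent to a diagonal matrix with entries in
$\mathcal C:=\{z\in\CC:|z|=1,\ \Im m\,z\leq0\}$. After absorbing these
congruences in $\mF$, we may assume that $\Theta$ is diagonal with
entries in $\mathcal C$.

Grouping the rows of $\mF$ by subdomain gives $\mF^*\mF=\mR^*\mT^0\mR$,
with $\mT^0$ block-diagonal and positive semi-definite. For
$\mL=\mF^*\mF$ we have $\mL^{-1}\hA=\mF^{-1}\Theta\mF$, hence
$\|\varphi(\mL^{-1}\hA)\|_{\mL}\leq\max_{\mathcal C}|\varphi|$. Choose
$\varphi(z):=1-\frac23iz-\frac12z^2$. For $z\in\mathcal C$ and
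$s:=-\Im m\,z\in[0,1]$,
\[
  |\varphi(z)|^2=\Big(\frac32s-\frac23\Big)^2+\frac{1-s^2}4
  =\frac{25}{36}-2s(1-s)\leq\Big(\frac56\Big)^2 .
\]
Adding a small multiple of the identity makes $\mT^0$ an impedance and
keeps $\|\varphi(\mL^{-1}\hA)\|_{\mL}<6/7$. By \eqref{LimitRes}, for
small $\epsilon$ the polynomial $\varphi_\epsilon$, of degree $5$,
satisfies $\|\varphi_\epsilon(\Id+\Pi\mS)\|_{\mT^{-1}}\leq6/7$. Its
powers give the result.\hfill$\Box$

\quad\\
With cross-points, elimination couples nodes of different subdomains
and this argument fails. However, $\hA$ differs from a sum of local
positive forms by a term of rank at most $m$, and a fine mesh has many
more interface unknowns than that. We use the spare unknowns to carry
$m$ numbers to one subdomain, whose impedance then performs the coarse
correction.

\quad\\
\textbf{Proof of Theorem \ref{ThmTuned} ii):}

We say that a linear map on $\Vh(\Sigma)$ is local to $j$ if it depends
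only on the nodal values on $\Gamma_j$. Each $\Lambda_j$ can be made
HPD by adding a positive semi-definite matrix whose rank is the number
of its non-positive eigenvalues. This gives an impedance $\Lambda^+$
and maps $\mF_j:\Vh(\Sigma)\to\CC^m$, local to $j$ and with values in
disjoint groups of coordinates, such that
\[
  \hA=\mL_+-\mF^*\mF,\qquad \mL_+:=\mR^*\Lambda^+\mR,\qquad
  \mF:=\mF_1+\dots+\mF_\mJ .
\]

\emph{Local constraints.} Fix a spanning tree of the graph in the
statement, with root $1$. We write $k\succ j$ if $k$ is a child of $j$.
For $j\neq1$, choose $\mW_j:\Vh(\Sigma)\to\CC^m$ depending only on the
nodes that $\Gamma_j$ shares with its parent, in such a way that the
stacked matrix $\mW:=(\mW_j)_{j\neq1}$ satisfies
\[
  \mW\mL_+^{-1}\mW^*=\Id,\qquad \mF\mL_+^{-1}\mW^*=0 .
\]
The rows can be chosen one after the other, since each must satisfy
fewer than $\mJ m$ orthogonality conditions in a space of dimension at
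least $\mJ m$. It follows that $\hA\mL_+^{-1}\mW^*=\mW^*$, and hence
$\mW\hA^{-1}\mW^*=\Id$.

Let $\tau\in(0,1)$ and $\tau_j:=\tau^{\mJ-\mathrm{depth}(j)}$, so that
$\tau_j\leq\tau$, and $\tau_j=\tau\tau_k$ when $k\succ j$. Define
\[
  \mC_j:=\mW_j-\tau\sum_{k\succ j}\mW_k-\tau_j\mF_j\quad(j\neq1),\qquad
  \mE:=\mF_1+\sum_{k\succ1}\mW_k/\tau_k .
\]
The map $\mC_j$ is local to $j$ and $\mE$ is local to $1$. Set
$\mC:=(\mC_j)_{j\neq1}$ and $V_0:=\ker\mC$. On $V_0$ we have
$\mW_j/\tau_j=\mF_j+\sum_{k\succ j}\mW_k/\tau_k$. Induction from the
leaves gives
\begin{equation}\label{Gather}
  \mE=\mF\quad\text{on }V_0 .
\end{equation}
As $\tau\to0$ we have $\mC\to\mW$, so $\mC\hA^{-1}\mC^*\to\Id$. Given
$\delta'>0$, we fix $\tau$ so small that $\mC\hA^{-1}\mC^*$ is
invertible and all eigenvalues $\zeta$ of its inverse satisfy
\begin{equation}\label{Zeta}
  |1-\zeta|<\delta',\qquad |\mC|^2\,|\zeta(1-\zeta)|<\delta' .
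\end{equation}
Then $\mC$ is onto. Moreover the form $\hA$ is non-degenerate on $V_0$:
if $x\in V_0$ and $\hA x=\mC^*y$, then $\mC\hA^{-1}\mC^*y=0$, so $x=0$.

\emph{Coarse correction in the root.} Let $V_1$ be the
$\mL_+$-orthogonal complement of $V_0\cap\ker\mF$ in $V_0$. These two
subspaces are also $\hA$-orthogonal, and $\hA=\mL_+$ on
$V_0\cap\ker\mF$. On $V_1$ the map $\mF$ is injective, and there are
coordinates $c$ in which the form $\hA$ is diagonal with entries
$\pm1$. For $t$ large, the form $t|c|^2-x^*\mL_+x$ is positive on
$V_1$. It can thus be written as $(\mF x)^*\mY\mF x$, with $\mY$
hermitian and positive semi-definite. Set $\mL_0:=\mL_++\mE^*\mY\mE$.
By \eqref{Gather}, the eigenvalues of the form $\hA$ relative to the
form $\mL_0$ on $V_0$ belong to $\{1,1/t,-1/t\}$.

\emph{Penalization.} For $\lambda>0$ set
$\mL:=\mL_0+\lambda\mC^*\mC$. By locality, $\mL=\mR^*\mT^0\mR$ for an
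impedance $\mT^0\geq\Lambda^+$. We locate the eigenvalues $z$ of
$\mL^{-1}\hA$ as $\lambda\to\infty$. In an $\mL_0$-orthonormal basis
that diagonalizes the form $\mC^*\mC$ and begins with a basis of $V_0$,
\[
  \mL^{-1}\hA=\begin{bmatrix}\hA_{00}&\hA_{01}\\0&0\end{bmatrix}
  +O(1/\lambda).
\]
The block $\hA_{00}$ is hermitian with spectrum in $\{1,\pm1/t\}$, so
the limit matrix is diagonalizable. By the Bauer-Fike theorem and
continuity of the spectrum, $\dim V_0$ eigenvalues lie within
$O(1/\lambda)$ of $\{1,\pm1/t\}$, and the other $(\mJ-1)m$ tend to $0$.
Besides, $\lambda^{-1}\hA^{-1}\mL$ converges to $\hA^{-1}\mC^*\mC$,
whose non-zero eigenvalues are the $(\mJ-1)m$ numbers $1/\zeta$. The
small eigenvalues therefore satisfy $\lambda z\to\zeta$.

We now take the polynomial of degree $10$
\[
  \varphi(z):=(1-\lambda z)(1-z)^3(1-t^2z^2)^3 ,
\]
and note that $|\mL|/\lambda\to|\mC|^2$. At the eigenvalues of the
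first group, $\varphi(z)=O(\lambda^{-2})$ and
$|\mL|\,|z\varphi(z)|=O(\lambda^{-1})$. At the small eigenvalues,
$|\varphi(z)|$ and $|\mL|\,|z\varphi(z)|$ converge to the two
quantities in \eqref{Zeta}. Since $\mL^{-1}\hA$ is self-adjoint in the
scalar product of $\mL$, for $\lambda$ large we obtain
\[
  \|\varphi(\mL^{-1}\hA)\|_{\mL}<\delta',\qquad
  |\mL|\;\|\mL^{-1}\hA\,\varphi(\mL^{-1}\hA)\|_{\mL}<\delta' .
\]
We choose $\delta':=\delta/\max(1,C)$, where $C$ is the constant of
Lemma \ref{LemLarge}. That lemma, with $k=10$ and $\epsilon$ small
enough, ends the proof.\hfill$\Box$

\end{document}
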